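# Finite-Sample Optimism of Early-Stopped and Low-Rank Regression Models under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected optimism of a regression model, its testing error minus its training error, is nonnegative when the model minimizes the training loss over a fixed class (Luo and Zhu, 2025). Early-stopped and principal component regressions are not such minimizers, and their optimism can be negative. We prove that it is nonnegative in every Gaussian-design linear model, for every sample size, dimension, covariance and coefficient vector. This holds for all monotone spectral filters, and for no other smooth filter. For a class containing gradient flow, ridge and principal component regression, we prove the sharp bound
$$\mathbb E\,[\text{optimism}]\ \ge\ \tfrac1n\,\mathbb E\,[\text{degrees of freedom}\times\text{testing error}],$$
with no remainder term. These results rest on a new association inequality for Wishart matrices.

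**Keywords:** optimism, early stopping, principal component regression, degrees of freedom, Wishart matrices.

## 1 Introduction and Backgrounds

### 1.1 Optimism before Convergence

Luo and Zhu (2025) use random-design optimism as a measure of model complexity, following Ye (1998) and Efron (2004). Their Proposition 2 shows that its expectation is nonnegative for a minimizer of the training loss over a class chosen before seeing the data. They point out that the argument stops working if training has not reached a minimizer.

The same paper follows optimism across training epochs and studies low-rank regression. The proposition covers neither an unfinished iteration nor a low-rank model whose subspace is estimated from the training inputs. This leads to our question:

> Is the optimism of such a model still nonnegative, and must it be large when the model has many degrees of freedom?

For general designs the answer is no, even with a noiseless linear signal (Example 9). We show that for Gaussian designs both answers are yes, at every sample size.

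### 1.2 Training and Testing Errors

Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, and $(x_*,y_*)$ be i.i.d. with finite second moments. Let $X$ have rows $x_i^T$, and put
$$\hat\Sigma=X^TX/n,\qquad \hat\eta=X^Ty/n,\qquad \Sigma=\mathbb E\,x_*x_*^T.$$
Write $\mathcal R(b)=\mathbb E(y_*-x_*^Tb)^2$ for fixed $b$. For an estimator $\hat\beta$, write $\mathrm{RSS}=\|y-X\hat\beta\|^2$. The training error, testing error and optimism are
$$\mathrm{Err}T_X=\mathbb E[\mathrm{RSS}/n\mid X],\qquad \mathrm{Err}R_X=\mathbb E[\mathcal R(\hat\beta)\mid X],\qquad \mathrm{Opt}R_X=\mathrm{Err}R_X-\mathrm{Err}T_X.$$
We allow $\mathbb E\,\mathrm{Err}R_X=+\infty$. The symbol $\preceq$ denotes the positive semidefinite order.

### 1.3 Spectral Regression Models

A *filter* is a Borel function $r:[0,\infty)\to\mathbb R$ with $r(0)=1$. It defines the estimator
$$\hat\beta=\hat\Sigma^{+}\big(I-r(\hat\Sigma)\big)\hat\eta=:My,\qquad H=XM=I-r(XX^T/n).$$
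Thus $r(s)$ is the fraction left unfitted in a direction of sample variance $s$.

We call $r$ **monotone** if it is nonnegative and nonincreasing. We call it **ridge-like** if
$$r(s)=\frac{\lambda(s)}{s+\lambda(s)}\quad(s>0)\qquad\text{for a nonincreasing }\lambda:(0,\infty)\to[0,\infty].$$
A ridge-like model penalizes directions of low variance at least as much as directions of high variance. Ridge-like filters are monotone. A monotone filter with convex $1/r$ is ridge-like, because $1/\lambda(s)=(1/r(s)-1)/s$. All the following filters are therefore ridge-like.

| Model | $r(s)$ |
|---|---|
| Ridge regression, iterated $q\ge1$ times | $(1+s/\lambda)^{-q}$ |
| Gradient flow stopped at time $t$ | $e^{-ts}$ |
| Gradient descent with steps $\gamma_j$, when $\|\hat\Sigma\|<1/\max_j\gamma_j$ | $\prod_j(1-\gamma_js)_+$ |
| Principal components of variance at least $c$ | $\mathbf 1\{s<c\}$ |

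The *rank-$k$ model* is least squares on the span $V_k$ of the top $k$ eigenvectors of $\hat\Sigma$.

Section 2 isolates the difficult part of the optimism and reviews earlier work. Section 3 states the results and Section 4 discusses them. The longer proofs are in the appendices.

## 2 Optimism and Degrees of Freedom

We use the classical residual and model degrees of freedom of a linear smoother (Buja et al., 1989):
$$\nu=\operatorname{tr}\big[(I-H)^2\big],\qquad \mathrm{df}=n-\nu=\operatorname{tr}(2H-H^2).$$
Monotone filters have $\mathrm{df}\ge\operatorname{tr}H$. The rank-$k$ model has $\mathrm{df}=k$.

**Assumption A1.** $y_i=x_i^T\beta+\epsilon_i$, where $\mathbb E[\epsilon_i\mid x_i]=0$ and $\operatorname{Var}(\epsilon_i\mid x_i)=\sigma^2\ge0$.

**Proposition 1** (Standard decomposition). *Under A1, with $w=r(\hat\Sigma)\beta$,*
$$\mathrm{Err}T_X=w^T\hat\Sigma w+\sigma^2\nu/n,\qquad \mathrm{Err}R_X=w^T\Sigma w+\sigma^2+\sigma^2\operatorname{tr}(M^T\Sigma M).$$

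*Proof.* Use $\beta-\hat\beta=w-M\epsilon$ and $y-X\hat\beta=Xw+(I-H)\epsilon$. ∎

For a monotone filter the noise terms contribute nonnegative optimism. The difficulty is the *signal part* $w^T(\Sigma-\hat\Sigma)w$, since $r(\hat\Sigma)$ does not commute with $\Sigma$.

The closest earlier work is Rosset and Tibshirani (2020). They call the mean of the signal part the excess bias, and prove that it is nonnegative for least squares and ridge regression under any design. Like that of Luo and Zhu, their argument uses minimization of a criterion with a fixed penalty. Patil, Du and Tibshirani (2024) convert optimism into "emergent" degrees of freedom, computed with the signal, and "intrinsic" ones, computed without it. They find through theory and experiments that the former are generally larger. For linear smoothers this is again the sign of the excess bias.

Work on other filters has mainly compared or approximated risks. Ali et al. (2019) compare gradient flow with ridge regression, and Kim et al. (2026) compare monotone filters with principal component regression, both up to constant factors. Green and Romanov (2025) and Cheng (2026) give limits or deterministic approximations of the risks. Patil, Wu and Tibshirani (2024) show that generalized cross-validation, which links the two errors for ridge regression, is inconsistent for gradient descent. Training error can exceed testing error for one-pass stochastic gradient descent (Koren et al., 2022; Ranade and Sahai, 2026).

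We know of no earlier result that determines the finite-sample sign of the signal part, for arbitrary $\Sigma$ and $\beta$, for gradient flow or principal component regression.

## 3 Optimism for Spectral Regression Models

### 3.1 Theoretical Results

**Assumption A2.** The inputs are $N(0,\Sigma)$. There is no restriction on $n$, $d$ or $\Sigma$.

**Theorem 2.** *Assume A2. Let $0<\tau\le\infty$ and $\omega=\mathbf 1\{\|\hat\Sigma\|<\tau\}$.*

*(i) For every monotone filter,*
$$\mathbb E\big[\omega\, r(\hat\Sigma)\,\hat\Sigma\, r(\hat\Sigma)\big]\ \preceq\ \mathbb E\big[\omega\, r(\hat\Sigma)\,\Sigma\, r(\hat\Sigma)\big].\tag{3.1}$$

*(ii) For every ridge-like filter,*
$$\mathbb E\big[\omega\, r(\hat\Sigma)\,\hat\Sigma\, r(\hat\Sigma)\big]\ \preceq\ \mathbb E\Big[\omega\,\frac{\nu}{n}\, r(\hat\Sigma)\,\Sigma\, r(\hat\Sigma)\Big].\tag{3.2}$$
*Inequality (3.2) also holds with $\omega/\max(\nu,4)$ in place of $\omega$.*

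*Proof.* See Appendix A. ∎

The main case is $\tau=\infty$. Finite $\tau$ accommodates discrete gradient descent.

For $d=1$ and $\tau=\infty$, (3.1) is Chebyshev's association inequality. In higher dimensions we split the filter into level sets and condition on the principal components already fitted at each level. Only one factor of the filter then multiplies the covariance, and a symmetry makes the expected product diagonal. The resulting bounds telescope across levels.

**Corollary 3** (Positivity). *Assume A2, and suppose that*
$$\mathbb E[y_*\mid x_*=x]=x^T\beta+e(x)\qquad\text{with }e(-x)=e(x).$$
*The noise may be heteroscedastic. Then every monotone filter satisfies $\mathbb E\,\mathrm{Opt}R_X\ge0$.*

*Proof.* See Appendix B. ∎

Since $z_+=(z+|z|)/2$, the signal can be any two-layer ReLU network without hidden biases. This includes all the test signals $f_k$ of Luo and Zhu. Under A1 and A2, (3.1) also shows that emergent degrees of freedom are at least the intrinsic ones for every monotone filter.

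**Corollary 4** (Optimism and degrees of freedom). *Under A1 and A2, every ridge-like filter satisfies*
$$\mathbb E\,\mathrm{Opt}R_X\ \ge\ \frac1n\,\mathbb E\big[\mathrm{df}\cdot\mathrm{Err}R_X\big]\tag{3.3}$$
*and*
$$\mathbb E\,\frac{\mathrm{RSS}}{\max(\nu,4)}\ \le\ \mathbb E\,\mathrm{Err}R_X.\tag{3.4}$$
*Both also hold conditionally on $\|\hat\Sigma\|<\tau$.*

*Proof.* See Appendix B. ∎

By (3.3), each degree of freedom costs at least $1/n$ of the whole testing error, including the signal not yet fitted. Inequality (3.4) concerns the classical variance estimate $\hat\sigma^2=\mathrm{RSS}/\nu$. If $\nu\ge4$ almost surely, for instance if $n\ge d+4$, then
$$\sigma^2\ \le\ \mathbb E\,\hat\sigma^2\ \le\ \mathbb E\,\mathrm{Err}R_X.$$
So the upward bias of $\hat\sigma^2$ never exceeds the excess testing error.

**Proposition 5** (Sharpness). *Assume A1 and A2 with $\Sigma=sI_d$ and $\beta^T\Sigma\beta=1$. Fix $n$ and $\sigma$, and let $d\to\infty$. Both sides of (3.3) equal*
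$$(1+\sigma^2)\,\mathbb E\,\mathrm{df}/n+O(d^{-1/2}),$$
*uniformly over $s>0$, monotone filters and rank-$k$ models.*

*Proof.* See Appendix C. ∎

If $s=nc/d$ and $r$ is continuous at $c>0$, then $\mathbb E\,\mathrm{df}/n\to1-r(c)^2$. The constant 1 in (3.3) is therefore optimal for each $n$ and each ridge-like filter other than $r\equiv1$.

### 3.2 More Theoretical Results

For low-rank models we can compare distributions as well as means. Let $\mathcal R_k=\min_{b\in V_k}\mathcal R(b)$ be the best testing error available from the top $k$ sample components.

**Theorem 6** (Low-rank models). *Assume A1 and A2, with $\Sigma\succ0$ and $0\le k<\min(n,d)$. The rank-$k$ model satisfies*
$$\mathbb E\,\mathrm{Err}T_X\le(1-k/n)\,\mathbb E\,\mathcal R_k\le(1-k/n)\,\mathbb E\,\mathrm{Err}R_X.\tag{3.5}$$
*If the noise is Gaussian and independent of $X$, then for every $c>0$,*
$$\mathbb P(\mathrm{RSS}\le c\,\mathcal R_k)\ \ge\ \mathbb P(\chi^2_{n-k}\le c).\tag{3.6}$$

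*Proof.* See Appendix D. ∎

Dividing RSS by the $(1-\alpha)$-quantile of $\chi^2_{n-k}$ thus gives a level $1-\alpha$ lower confidence bound on testing error. It holds simultaneously for all predictors in $V_k$, although $V_k$ was estimated from the same inputs. By Proposition 5, the factor $1-k/n$ cannot be reduced. In particular, it cannot be replaced by the generalized cross-validation factor $(1-k/n)^2$.

Our bounds do not involve $d$, so they pass to kernel models with Gaussian features.

**Theorem 7** (Gaussian features). *Let the features be centered Gaussian vectors in a separable Hilbert space, and let $\beta$ belong to that space. For continuous filters and $\tau=\infty$, Theorem 2 and Corollaries 3 and 4 remain true.*

*Proof.* See Appendix E. ∎

Monotonicity is also necessary for positivity.

**Proposition 8** (Converse). *Let $r$ be a continuously differentiable filter whose derivative grows at most polynomially. Then $\mathbb E\,\mathrm{Opt}R_X\ge0$ for all $n$, $d$ and all models satisfying A1 and A2 if and only if $r$ is monotone.*

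*Proof.* See Appendix E. ∎

For example, take $d=1$, $\sigma=0$, $\beta\ne0$ and a step size with $1<\gamma\Sigma<2$. Population gradient descent converges. Yet the proof shows that, after any fixed positive number of steps, the expected optimism is negative for all large $n$.

### 3.3 Examples

These examples show the role of the remaining hypotheses. All are noiseless.

**Example 9** (Non-Gaussian design). Let $n=d=2$, $\beta=(1,0)^T$, $a=(L,0)^T$ and $b=(1,1)^T$, with $L>1$. Let $x=\pm a$ with probability $1-p$ and $x=\pm b$ with probability $p$, with symmetric signs. Run gradient flow for a fixed time $t>0$.

Two inputs of type $a$ give optimism $p(1-L^2)e^{-2tL^2}\le0$. One input of each type gives
$$(\tfrac12-p)\big[(a^Tw)^2-(b^Tw)^2\big],\qquad \hat\Sigma=\tfrac12\begin{pmatrix}L^2+1&1\\1&1\end{pmatrix}.$$
The larger eigenvalue is at least $L^2/2$. As $L\to\infty$, the smaller tends to $1/2$, with unit eigenvector $v$ satisfying $v_1\sim-L^{-2}$ and $v_2\to1$. Hence $|b^Tw|\sim e^{-t/2}L^{-2}$ and $|a^Tw|=O(L^{-3})$, so the bracket is negative for large $L$.

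Fix such an $L$. Two inputs of type $b$ contribute $O(p^2)$, so $\mathbb E\,\mathrm{Opt}R_X<0$ for small $p$. The same argument applies to the rank-one model, where the first two cases give $w=0$ and $w=v_1v$.

**Example 10** (Odd nonlinear signal). Let $x\sim N(0,1)$ and $y=x/(x^2+\delta)+\frac34tx$. Run gradient flow for time $t$, with any fixed $n$. Expanding the squared errors gives
$$\mathbb E\,\mathrm{Opt}R_X=2\operatorname{Cov}(\hat\beta,\hat\eta)-\operatorname{Cov}(\hat\beta^2,\hat\Sigma).$$
As $\delta\downarrow0$, dominated convergence lets us substitute $\hat\eta=1+\frac34t\hat\Sigma$. Then $\hat\beta=t+\frac14t^2\hat\Sigma+O(t^3)$ in every $L^q$, $q<\infty$. Since $\operatorname{Var}\hat\Sigma=2/n$, the limiting optimism is $-t^3/(4n)+O(t^4)$. It is negative for small $t$, so Corollary 3 does not extend to all signals.

**Example 11** (Limits of the bound). Let $d=\Sigma=\beta=1$. The filter equal to $c\in(0,1)$ on $(0,\infty)$ is monotone and has zero expected optimism, although $\mathrm{df}=1-c^2>0$. Thus monotonicity alone does not give (3.3).

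For gradient flow, the Laplace transform of $\chi_n^2$ gives
$$\mathbb E\,\mathrm{Err}T_X\big/\mathbb E\,\mathrm{Err}R_X=(1+4t/n)^{-1},$$
while $\mathrm{df}\le1$. Thus (3.3) cannot be reversed up to a universal constant.

## 4 Contribution and Discussion

### 4.1 Contributions

In Gaussian-design linear models, positivity of optimism does not require a minimizer. Among smooth filters it is equivalent to monotonicity. For ridge-like filters, degrees of freedom give a sharp lower bound on optimism relative to testing error. This supports the use of optimism as a complexity measure along a training path, on either side of $d=n$.

### 4.2 Future works

Example 9 rules out an extension to all designs, but leaves open designs with independent symmetric coordinates. Our results do not cover stopping times chosen from the responses, non-Gaussian tangent-kernel features, or networks that learn their features. We also do not know the exact class of filters for which (3.3) holds.

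## Appendix A. Proof of Theorem 2

### A.1 Reductions

Restricting to the range of $\Sigma$, we may assume $\Sigma\succ0$. Both filter classes are invariant under rescaling the argument. We therefore apply $r$ to $S=X^TX$ instead of $\hat\Sigma$, and rescale $\tau$ accordingly.

Put $m=\min(n,d)$. The positive eigenvalues $l_1>\dots>l_m$ of $S$ have a joint density. Set $l_j=0$ for $j>m$, so that $\nu=\sum_{j\le n}r(l_j)^2$.

It suffices to treat smooth $r$ with bounded derivative. In case (i), approximate $r$ by such monotone filters at all its continuity points in $(0,\infty)$. In case (ii), approximate $\lambda$ in the same way by smooth nonincreasing functions $\lambda_p:[0,\infty)\to[1/p,p]$ with bounded derivative. Every approximating filter equals 1 at zero. Hence the matrices $r(S)$ and the numbers $\nu$ converge almost surely, and dominated convergence applies.

Write $r[s,t]=(r(s)-r(t))/(s-t)$, with $r[s,s]=r'(s)$. Put $\rho\equiv1$ in case (i) and $\rho=r$ in case (ii). Then
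$$r(t)+s\,r[s,t]\le r(s)\rho(t)\qquad(s,t\ge0).\tag{A.1}$$
In case (i), this holds because the left side equals $r(s)+t\,r[s,t]$. In case (ii), the relation $sr(s)=\lambda(s)(1-r(s))$ shows that the left side equals
$$r(s)r(t)+(1-r(s))(1-r(t))\,\lambda[s,t],$$
and $\lambda[s,t]\le0$.

Let $\psi(v)$ be either $1$ or $1/\max(v,4)$. In both cases $\psi'/\psi\ge-1/4$ where the derivative exists. Put $\Omega=\mathbf 1\{l_1<\tau\}\psi(\nu)$. Fix $\beta\in\mathbb R^d$ and let $w=r(S)\beta$. All assertions of the theorem follow from
$$\mathbb E\big[\Omega\,w^TSw\big]\le\mathbb E\Big[\Omega\sum_{j=1}^n\rho(l_j)^2\;w^T\Sigma w\Big].\tag{A.2}$$

### A.2 Conditioning on the Leading Components

For $0\le k\le m$, define the symmetric matrix $\Gamma_k$ by
$$b^T\Gamma_kb=\min_{v\in V_k}(b-v)^T\Sigma(b-v).$$
The spaces $V_k$ increase, so
$$\Sigma=\Gamma_0\succeq\Gamma_1\succeq\dots\succeq\Gamma_m\succeq0.\tag{A.3}$$

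For $k<m$, let $X_k$ be the best rank-$k$ approximation of $X$. As measurable functions of $X_k$, choose matrices $P$ and $Q$ whose columns are orthonormal bases of the orthogonal complements of its column and row spaces. Then
$$X=X_k+PYQ^T,\qquad Y\in\mathbb R^{(n-k)\times(d-k)}.$$
The Schur complement formula gives $\Gamma_k=Q\Gamma Q^T$, where $\Gamma=(Q^T\Sigma^{-1}Q)^{-1}$.

**Lemma 12.** *Let $\kappa_1,\dots,\kappa_{n-k}$ be the eigenvalues of $YY^T$. Given $X_k$, the density of $Y$ is proportional to*
$$\exp\big(-\tfrac12\operatorname{tr}(Y\Gamma^{-1}Y^T)\big)\prod_{a=1}^{n-k}\prod_{i=1}^k(l_i-\kappa_a)_+.$$

*Proof.* We use the Jacobian of the singular value decomposition (see Edelman and Rao, 2005). Let $D(l)$ be the $n\times d$ matrix with diagonal entries $\sqrt{l_j}$. Up to a constant, Lebesgue measure is the image under $X=UD(l)V^T$ of
$$\mathbf 1\{l_1>\dots>l_m>0\}\prod_{j\le m}l_j^{(|n-d|-1)/2}\prod_{i<j\le m}(l_i-l_j)\;dl\,dU\,dV,$$
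where $dU$ and $dV$ are Haar measures on $O(n)$ and $O(d)$.

By invariance, we may multiply $U$ and $V$ on the right by $\operatorname{diag}(I_k,U')$ and $\operatorname{diag}(I_k,V')$, and average over Haar $U'$ and $V'$. Now apply the same Jacobian formula in dimensions $(n-k,d-k)$, where $|n-d|$ is unchanged. It turns integration over $(l_{k+1},\dots,l_m,U',V')$ into Lebesgue integration over $Y$, with weight
$$\prod_{i\le k<j\le m}(l_i-l_j)_+.$$
This weighted measure does not depend on the choice of bases $P,Q$. Including the zero eigenvalues of $YY^T$ changes the weight only by a function of $X_k$.

Finally, $P^TX_k=0$ gives
$$\operatorname{tr}(X\Sigma^{-1}X^T)=\operatorname{tr}(X_k\Sigma^{-1}X_k^T)+\operatorname{tr}(Y\Gamma^{-1}Y^T),$$
so the Gaussian density factors as claimed. ∎

### A.3 Integration by Parts

The next lemma is a one-sided form of the Stein–Haff identity (Haff, 1979; Stein, 1981).

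**Lemma 13.** *Let $Y$ have $N$ independent $N(0,\Gamma)$ rows, with $\Gamma\succ0$. Put $B=Y^TY$, and let $\kappa_1,\dots,\kappa_N$ be the eigenvalues of $K=YY^T$. Fix $u\in(0,1)$ and $\nu_0\ge0$, and put $f=r-u$. Let $\chi:[0,\infty)\to[0,\infty)$ be nonincreasing and right-continuous, with $\chi=0$ wherever $f\le0$. Define*
$$\Phi=\psi\Big(\nu_0+\sum_ar(\kappa_a)^2\Big)\prod_a\chi(\kappa_a),\qquad G=\sum_{j=1}^N\big(\rho(\kappa_j)r(B)-uI\big).$$
*Then $\mathbb E[\Phi\,b^TBf(B)b]\le\mathbb E[\Phi\,b^T\Gamma Gb]$ for every fixed $b$.*

*Proof.* Average $\chi(\cdot+\varepsilon s)$ against a smooth probability density supported in $0<s<1$. The result satisfies the same hypotheses and increases to $\chi$ as $\varepsilon\downarrow0$. So we may assume that $\chi$ is smooth with bounded derivative.

Rotate coordinates so that $\Gamma=\operatorname{diag}(\gamma_i)$. For a diagonal sign matrix $J$, the map $Y\mapsto YJ$ preserves the law of $Y$, fixes $K$, and sends $B$ to $JBJ$. Hence $\mathbb E[\Phi Bf(B)]$ and $\mathbb E[\Phi G]$ are diagonal. It is enough to prove
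$$\mathbb E[\Phi\,(Bf(B))_{ii}]\le\gamma_i\,\mathbb E[\Phi\,G_{ii}]\quad\text{for each }i.\tag{A.4}$$

Let $z\sim N(0,\gamma_iI_N)$ be column $i$ of $Y$. Then $K-zz^T$ is independent of $z$, and $(Bf(B))_{ii}=z^Tf(K)z$. The field $z\mapsto\Phi f(K)z$ is locally Lipschitz with polynomially bounded derivative. Gaussian integration by parts gives
$$\mathbb E[\Phi\,z^Tf(K)z]=\gamma_i\,\mathbb E\big[\operatorname{div}_z(\Phi f(K)z)\big].$$

Let $p_a$ be orthonormal eigenvectors of $K$ and put $z_a=p_a^Tz$. Moving $z$ in direction $p_j$ changes $K$ at rate $p_jz^T+zp_j^T$. In the basis $(p_a)$, the derivative of $f(K)$ multiplies entry $(j,a)$ of this change by $r[\kappa_j,\kappa_a]$ (Bhatia, 1997, Theorem V.3.3). Also $\nabla_z\Phi=2\sum_a(\partial_a\Phi)z_ap_a$, where $\partial_a=\partial/\partial\kappa_a$. Therefore, almost everywhere,
$$\operatorname{div}_z(\Phi f(K)z)=\Phi\sum_j\Big(f(\kappa_j)+\sum_ar[\kappa_a,\kappa_j]z_a^2\Big)+\sum_az_a^2\big(\Phi\,r'(\kappa_a)+2f(\kappa_a)\partial_a\Phi\big).\tag{A.5}$$

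*The last sum is nonpositive.* When $\partial_a$ falls on $\chi$, the contribution has the sign of $f\chi'\le0$. The rest of the coefficient of $z_a^2$ is
$$\Phi\,r'(\kappa_a)\big(1+4f(\kappa_a)r(\kappa_a)\,\psi'/\psi\big).$$
This is nonpositive because $r'\le0$, $\psi'/\psi\ge-1/4$, and $0<f(\kappa_a)\le r(\kappa_a)\le1$ whenever $\Phi>0$.

*The first term is at most $\Phi G_{ii}$.* If $\kappa_a>0$, then $q_a=Y^Tp_a/\sqrt{\kappa_a}$ is a unit eigenvector of $B$, and $z_a^2=\kappa_aq_{ai}^2$. If $\kappa_a=0$, then $z_a=0$. So the first term of (A.5) equals $\Phi F(B)_{ii}$, where
$$F(s)=\sum_j\big(r(\kappa_j)+s\,r[s,\kappa_j]-u\big).$$
By (A.1), $F(B)\preceq G$. This proves (A.4). ∎

### A.4 One Level of the Filter

For $0\le u<1$, let $k(u)=\#\{j\le n:r(l_j)\le u\}$. By monotonicity, the counted indices are $1,\dots,k(u)$. Since $r(0)=1$, we have $k(u)\le m$. We claim that, for $0<u<1$,
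$$\mathbb E\big[\Omega\,\beta^TS\,(r(S)-uI)_+\,\beta\big]\le\mathbb E\Big[\Omega\sum_{j=k(u)+1}^n\beta^T\Gamma_{k(u)}\big(\rho(l_j)w-u\beta\big)\Big].\tag{A.6}$$
We prove this with both expectations restricted to $\{k(u)=k\}$, and then sum over $k$.

If $k=m$, the left integrand is zero. So is the right one: the sum is empty when $m=n$, and $\Gamma_m=0$ when $m=d$.

If $k<m$, condition on $X_k$. The eigenvalues $\kappa_a$ of $YY^T$ are $l_{k+1},\dots,l_n$. With $\nu_0=\sum_{i\le k}r(l_i)^2$,
$$\Omega\,\mathbf 1\{k(u)=k\}=\prod_{i\le k}\mathbf 1\{l_i<\tau,\ r(l_i)\le u\}\cdot\psi\Big(\nu_0+\sum_ar(\kappa_a)^2\Big)\prod_a\mathbf 1\{\kappa_a<\tau,\ r(\kappa_a)>u\}.$$
The first product is fixed by the conditioning. The other factors, multiplied by the weight in Lemma 12, form the function $\Phi$ of Lemma 13 with
$$\chi(s)=\mathbf 1\{s<\tau,\ r(s)>u\}\prod_{i\le k}(l_i-s)_+.$$

Put $b=Q^T\beta$ and $B=Y^TY$. On $\{k(u)=k\}$, the matrix $(r(S)-uI)_+$ vanishes on $V_k$. Also $Q^Tw=r(B)b$. Hence
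$$\beta^TS(r(S)-uI)_+\beta=b^TBf(B)b,\qquad \sum_{j=k+1}^n\beta^T\Gamma_k(\rho(l_j)w-u\beta)=b^T\Gamma Gb.$$
Lemma 13 gives the required conditional inequality, and (A.6) follows.

### A.5 Summing the Levels

Multiply (A.6) by 2 and integrate over $u\in(0,1)$. Fubini's theorem applies because both integrands are bounded in absolute value by $\|\beta\|^2(\operatorname{tr}S+2n\|\Sigma\|)$. We have $\int_0^12(r-u)_+\,du=r^2$, and $j>k(u)$ exactly when $u<r(l_j)$. Therefore
$$\mathbb E[\Omega\,w^TSw]\le\mathbb E\Big[\Omega\sum_{j=1}^n\int_0^{r(l_j)}2\beta^T\Gamma_{k(u)}\big(\rho(l_j)w-u\beta\big)\,du\Big].\tag{A.7}$$

Fix $X$ and $j$, and define
$$h(u)=\big(\rho(l_j)w-u\beta\big)^T\,\Gamma_{k(u)}\,\big(\rho(l_j)w-u\beta\big)\ge0.$$
Between the finitely many jumps of $k(u)$, the integrand in (A.7) is $-h'(u)$. Since $k(u)$ is nondecreasing, (A.3) shows that every jump of $h$ is downward. The integral is therefore at most
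$$h(0)\le\rho(l_j)^2\,w^T\Sigma w.$$
This proves (A.2) and the theorem. ∎

## Appendix B. Proofs of Corollaries 3 and 4

**Corollary 3.** Multiply each pair $(x_i,y_i)$ by an independent uniform sign. This leaves $\hat\Sigma$, $\hat\eta$, $\hat\beta$, RSS and $\mathcal R$ unchanged, and the inputs remain $N(0,\Sigma)$. In the new model, $\zeta_i=y_i-x_i^T\beta$ has conditional mean $(e(x_i)-e(-x_i))/2=0$.

The cross terms thus vanish as in Proposition 1. Since $\|I-H\|\le1$,
$$\mathbb E\,\mathrm{Err}T_X\le\mathbb E\,w^T\hat\Sigma w+\mathbb E\zeta_1^2,\qquad \mathbb E\,\mathrm{Err}R_X\ge\mathbb E\,w^T\Sigma w+\mathbb E\zeta_1^2.$$
Now apply (3.1) with $\tau=\infty$. ∎

**Corollary 4.** Let $\Omega$ be $\omega$ or $\omega/\max(\nu,4)$. Proposition 1 and Theorem 2(ii) give
$$\mathbb E[\Omega\,\mathrm{Err}T_X]\le\mathbb E\Big[\Omega\,\frac\nu n\,(w^T\Sigma w+\sigma^2)\Big]\le\mathbb E\Big[\Omega\,\frac\nu n\,\mathrm{Err}R_X\Big].$$
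The left side is finite. The first choice of $\Omega$ gives (3.3), because $\nu=n-\mathrm{df}$. The second gives (3.4), because $\nu\le\max(\nu,4)$. Dividing by $\mathbb E\,\omega>0$ gives the conditional statements. ∎

## Appendix C. Proof of Proposition 5

Let $d\ge n+2$. Let $l_j$ be the eigenvalues of $XX^T$, and let $r_j\in[0,1]$ be the corresponding eigenvalues of $I-H$. Rotation invariance gives
$$\mathbb E\,w^T\hat\Sigma w=\frac1n\,\mathbb E\sum_{j\le n}\frac{l_j}{sd}\,r_j^2.$$
The Wishart moment $\mathbb E\sum_j(l_j/(sd)-1)^2=n(n+1)/d$ and the Cauchy–Schwarz inequality then give
$$\big|\mathbb E\,\mathrm{Err}T_X-(1+\sigma^2)\,\mathbb E\nu/n\big|\le\sqrt{(n+1)/d}.$$

Next, $w^T\Sigma w\le1$. The component of $\beta$ in $\ker X$ is unfitted, so $\mathbb E\,w^T\Sigma w\ge1-n/d$. The inverse Wishart mean gives
$$\mathbb E\operatorname{tr}(M^T\Sigma M)\le s\,\mathbb E\operatorname{tr}\big[(XX^T)^{-1}\big]=\frac{n}{d-n-1}.$$
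Hence $\mathbb E|\mathrm{Err}R_X-(1+\sigma^2)|=O(1/d)$. Substituting these estimates into both sides of (3.3) proves the claim. ∎

## Appendix D. Proof of Theorem 6

Assume first that the noise is Gaussian and independent of $X$. Condition on $X_k$ and use the notation of Section A.2. Then
$$\mathrm{RSS}=\|YQ^T\beta+P^T\epsilon\|^2,\qquad \mathcal R_k=\sigma^2+\beta^T\Gamma_k\beta.$$
By Lemma 12, the law of $(Y,P^T\epsilon)$ is a centered Gaussian law $\mathbb G$, reweighted by
$$W(Y)=\mathbf 1\{\|Y\|^2<l_k\}\prod_{i\le k}\det(l_iI-YY^T).$$
Here $W=1$ if $k=0$. Under $\mathbb G$, the vector $YQ^T\beta+P^T\epsilon$ is $N(0,\mathcal R_kI_{n-k})$.

The map $Y\mapsto l_iI-YY^T$ is matrix concave, and $\log\det$ is increasing and concave. So $W$ is even and log-concave, and its superlevel sets are symmetric and convex. The set $A=\{\mathrm{RSS}\le c\,\mathcal R_k\}$ is also symmetric and convex in $(Y,P^T\epsilon)$.

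The Gaussian correlation inequality (Royen, 2014) states that $\mathbb G(A\cap C)\ge\mathbb G(A)\mathbb G(C)$ for a centered Gaussian measure and symmetric convex sets $A,C$. Apply it with $C=\{W>t\}$ and integrate over $t>0$:
$$\mathbb P(A\mid X_k)=\frac{\int_AW\,d\mathbb G}{\int W\,d\mathbb G}\ \ge\ \mathbb G(A)\ \ge\ \mathbb P(\chi^2_{n-k}\le c).$$
This proves (3.6). Since $\mathcal R_k$ is determined by $X_k$, it also gives $\mathbb E[\mathrm{RSS}\mid X_k]\le(n-k)\mathcal R_k$. As $\hat\beta\in V_k$, (3.5) follows.

The quantities in (3.5) depend on the noise only through its conditional mean and variance. So (3.5) holds under A1 in general. ∎

## Appendix E. Proofs of Theorem 7 and Proposition 8

**Theorem 7.** Let $\Pi_d$ be orthogonal projections of finite rank that increase strongly to the identity. Apply Theorem 2 to the features $\Pi_dx_i$ and the vector $\Pi_d\beta$.

The operator $\hat\Sigma$ has finite rank, so $\Pi_d\hat\Sigma\Pi_d\to\hat\Sigma$ in norm. The $n\times n$ Gram matrices converge as well. By continuity of $r$, the vectors $w$ and the numbers $\nu$ converge to their infinite-dimensional counterparts. All integrands are bounded by $\|\beta\|^2(\operatorname{tr}\hat\Sigma+\|\Sigma\|)$, which is integrable.

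Dominated convergence gives (3.1) and (3.2), with either weight in (3.2), as inequalities of quadratic forms. Proposition 1 and Appendix B then apply unchanged. ∎

**Proposition 8.** Sufficiency follows from Corollary 3.

For necessity, take $d=1$, $\beta=1$, $\sigma=0$ and $\Sigma=s>0$, so that $\hat\Sigma\sim s\chi_n^2/n$. Integration by parts in the chi-square density gives
$$n\,\mathbb E\,\mathrm{Opt}R_X=n\,\mathbb E\big[(s-\hat\Sigma)\,r(\hat\Sigma)^2\big]=-2s\,\mathbb E\big[\hat\Sigma\,(r^2)'(\hat\Sigma)\big].$$
By the growth assumption, the right side tends to $-2s^2(r^2)'(s)$ as $n\to\infty$. So nonnegative optimism forces $r^2$ to be nonincreasing. Since $r$ is continuous and $r(0)=1$, it stays positive until its first zero, if there is one, and vanishes afterwards. Hence $r$ is monotone. ∎
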